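# Fairness-aware PageRank via Edge Reweighting: Global Convergence and a Sharp Approximation Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Zhou, and Gionis proposed to make PageRank fair by changing the weights of existing edges. They introduced two non-convex objectives, the fairness loss and the group-adapted fairness loss. Their guarantee for both is that projected gradient descent approaches a stationary point.

We replace this guarantee by global ones. For the fairness loss with any number of groups, their method converges to a global minimizer at a linear rate. For the group-adapted loss, it can stop far from the optimum. With two groups and restart probability $\gamma$, we give a different, near-linear-time algorithm whose additive error is arbitrarily close to
$$\eta(\gamma)=\frac{1-\gamma}{4+8\sqrt{1-\gamma}}.$$
This constant is optimal. For the problem with modification bounds and every fixed rational $\gamma\le 1/3$, including the customary $\gamma=0.15$, achieving any smaller constant is NP-hard. For arbitrarily many groups, we determine the best additive error within a factor of six.

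## 1 Introduction

PageRank scores determine how visible the members of a network are, and they may be divided unevenly among social groups. A platform cannot dictate who links to whom, but it does control how much weight each link carries. This raises the question of how much fairness can be obtained efficiently from edge weights alone.

**Fairness via edge reweighting.** Wang, Zhou, and Gionis [1] measure unfairness by the squared deviation of the group-wise PageRank scores from a target. Their *fairness loss* uses a single restart vector. Their *group-adapted loss* asks one transition matrix to meet the target for walks restarting in each group separately.

**Local vs. global guarantees.** The main theoretical result of [1] is the convergence of projected gradient descent to a stationary point of either loss. That point is described there as a local minimum, which stationarity alone does not imply. Neither a rate nor a comparison with the optimal reweighting is given.

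**Our approach.** The fairness loss is a convex quadratic in the edge flows, and we combine this fact with a polyhedral error bound. The group-adapted loss is harder, because walks from different groups may want the same vertex to send them in opposite directions. We resolve this conflict by giving each group a threshold. Every vertex keeps its personalized score as close as it can to the threshold of its group. Matching reductions show that no efficient algorithm has a better worst-case error.

**Contributions.**

- The method FairGD of [1] converges linearly to a global minimizer, from every start and whether or not the target is attainable (Theorem 1).
- For two groups, we minimize the group-adapted loss within additive error $\eta(\gamma)+\xi$, in near-linear time for fixed $\gamma$ and $\xi>0$ (Theorem 3).
- The constant $\eta(\gamma)$ cannot be improved unless P = NP, for $\gamma\le1/3$ (Theorem 4). Gradient descent does not achieve it (Proposition 5).
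- For $K$ groups, the best additive error valid for all $\gamma$ lies between $(K-1)/(6K^2)$ and $(K-1)/K^2$ (Corollary 6).

Theorems 3 and 4 together are the main result. All proofs are in the appendices.

## 2 Related work

Tsioutsiouliklis et al. [2] introduced group fairness for PageRank. Work after [1] has considered rewiring edges [3], constraining the score vector directly [4], and adding edges to match prescribed scores [5]. The last problem is NP-hard, but it concerns discrete edge additions under a budget. We know of no earlier approximation guarantee or hardness result for the group-adapted loss.

Fercoq et al. [6] treat PageRank optimization as a Markov decision process. They show that the feasible edge flows form a polytope, and they optimize linear objectives by value iteration. Zhang et al. [7] use such hidden convexity to prove that stationary points of projected policy gradient are globally optimal, with rate $O(1/t)$; see also [8]. These results apply to the fairness loss. Their linear rates, however, require strong convexity in the flows, whereas the fairness loss has rank at most $K$.

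Theorem 1 removes that requirement by combining two known ideas. One is gradient domination through the performance-difference identity [9]. The other is the use of Hoffman's bound [10] in place of strong convexity [11].

With several restart vectors, this convexity is lost. The set of value functions of stationary policies is non-convex [12], and optimizing a signed linear functional over it is NP-hard [13]. Gan and Mandal [14] prove inapproximability for stationary policies under state-wise constraints. Our result gives an exact threshold, together with an algorithm attaining it. The reductions use a theorem of Chan [15] and a variant of the switch of Fortune, Hopcroft, and Wyllie [16].

## 3 Problem definition

### 3.1 Preliminaries

Let $P$ be a row-stochastic matrix on $n$ vertices, which are partitioned into nonempty groups $V_1,\dots,V_K$. The support of $P$ is the edge set $E$, and $m=|E|$. Let $\gamma\in(0,1)$ be the restart probability, and put
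$$\rho=1-\gamma,\qquad r=\sqrt\rho .$$

The feasible set $\mathcal X$ consists of the row-stochastic matrices $X$ supported on $E$ with $\underline P_{ij}\le X_{ij}\le\overline P_{ij}$. In the *unrestricted* problems of [1], these bounds are $0$ and $1$. In the *restricted* problems, they are
$$\underline P_{ij}=\max\{0,(1-\delta)P_{ij}-\epsilon\},\qquad \overline P_{ij}=\min\{1,(1+\delta)P_{ij}+\epsilon\}$$
for given $\delta,\epsilon\ge0$. In both cases $\mathcal X$ is a product of row polytopes $\mathcal X_i$. Our algorithmic results cover both cases.

For a restart distribution $v$, the PageRank vector is $p(X)^{\mathsf T}=\gamma v^{\mathsf T}(I-\rho X)^{-1}$. With $\mathbf 1_k$ the indicator of $V_k$, define
$$y_k(X)=\gamma(I-\rho X)^{-1}\mathbf 1_k .$$
Its $i$-th entry is the mass that the PageRank personalized at $i$ gives to $V_k$. The score of group $k$ is $q_k(X;v)=\mathbf 1_k^{\mathsf T}p(X)=v^{\mathsf T}y_k(X)$. Unmarked norms are Euclidean or Frobenius, and vector inequalities are entrywise.

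### 3.2 Fair PageRank

**Problem 1 ($\boldsymbol\phi$-PageRank [1]).** Given a target distribution $\boldsymbol\phi$ and a restart distribution $v>0$, minimize over $\mathcal X$ the loss
$$L(X;v)=\frac1K\,\|q(X;v)-\boldsymbol\phi\|^2 .$$

In [1], the vector $v$ is uniform. We write $L^*$ for the minimum.

### 3.3 Group-adapted fair PageRank

**Problem 2 (Group-adapted $\boldsymbol\phi$-PageRank [1]).** With $v_\ell$ uniform on $V_\ell$, minimize over $\mathcal X$ the loss
$$L_g(X)=\frac1K\sum_{\ell=1}^K L(X;v_\ell).$$

We write $L_g^*$ for the minimum.

For $K=2$, call $V_1$ *red* and $V_2$ *blue*, and write $\boldsymbol\phi=(\phi,1-\phi)$ and $\chi=\mathbf 1_1$. The *score vector* $y=y_1(X)$ is the unique solution of $y=\gamma\chi+\rho Xy$. Let $A$ be the average of $1-y$ over red vertices, and $B$ the average of $y$ over blue vertices. These are the masses that each group sends to the other. Then
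$$L_g(X)=\tfrac12\left[(\phi-B)^2+(1-\phi-A)^2\right].\tag{1}$$
We use (1) to define the loss of any $y\in[0,1]^n$. This loss is $2$-Lipschitz in the maximum norm.

## 4 Algorithms

### 4.1 Projected gradient descent for $\boldsymbol\phi$-PageRank

As in the analysis of [1], FairGD denotes the exact iteration
$$X^{t+1}=\operatorname{Proj}_{\mathcal X}\big(X^t-\alpha\nabla L(X^t)\big),$$
and AdaptGD denotes the same iteration for $L_g$. Gradients are taken with respect to the entries in $E$.

**Theorem 1.** *Let $C$ be a Lipschitz constant of $\nabla L$ on $\mathcal X$. One may take $C=6\rho^2d_{\max}/(K\gamma^2)$, where $d_{\max}$ is the largest out-degree. For every $0<\alpha<2/C$ there is $\lambda<1$, depending only on $\alpha$ and the instance, such that for every $X^0\in\mathcal X$,*
$$L(X^t)-L^*\le\lambda^t\big(L(X^0)-L^*\big).$$
*The matrices $X^t$ converge to a global minimizer at rate $O(\lambda^{t/2})$.*

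The proof is in Appendix A.

### 4.2 Group-adapted PageRank

Let $K=2$. Given scores $y$ at its out-neighbors, vertex $i$ can give itself any score between
$$T_i^-(y)=\gamma\chi_i+\rho\min_{x\in\mathcal X_i}x\cdot y\qquad\text{and}\qquad T_i^+(y)=\gamma\chi_i+\rho\max_{x\in\mathcal X_i}x\cdot y .$$

Consider the quadrilateral
$$Q=\{(s,t)\ge0:\ s+\rho t\le1,\ \ \rho s+t\le1\}.$$
Its nonzero vertices are $(0,1)$, $\big(\frac1{1+\rho},\frac1{1+\rho}\big)$, and $(1,0)$. Let $(s_\theta,t_\theta)$ take these values at $\theta=0,\frac12,1$, and interpolate linearly in between. Define the *threshold* $\tau_i^\theta$ to be $s_\theta$ for red $i$ and $1-t_\theta$ for blue $i$. Finally, set
$$F^\theta(y)_i=\max\big\{T_i^-(y),\ \min\{\tau_i^\theta,\,T_i^+(y)\}\big\}.$$
This is the score available to $i$ that is closest to its threshold.

**Proposition 2.** *The map $F^\theta$ is a $\rho$-contraction in the maximum norm. Its fixed point $y^\theta$ is the score vector of a feasible matrix, and is nondecreasing and $2$-Lipschitz in $\theta$. The score vector $z$ of every feasible matrix satisfies*
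$$y^\theta\ge s_\theta\,z\qquad\text{and}\qquad \mathbf 1-y^\theta\ge t_\theta(\mathbf 1-z).\tag{2}$$

The proof is in Appendix B. At $\theta=\frac12$, a single matrix gives *each* group, from *every* starting vertex, at least a $1/(2-\gamma)$ fraction of the largest mass that any reweighting could give it.

**Algorithm 1** (ThresholdPR)

*Input:* a two-group instance and an accuracy $\xi\in(0,1)$.

1. Set $J=\lceil\gamma^{-1}\ln(8/(\gamma\xi))\rceil$.
2. For each multiple $\theta$ of $1/\lceil8/\xi\rceil$ in $[0,1]$, apply $F^\theta$ to $\tau^\theta$ a total of $J$ times, obtaining $\tilde y^\theta$.
3. Select the $\theta$ for which $\tilde y^\theta$ has the smallest loss (1).
4. For each $i$, mix the rows attaining $T_i^-(\tilde y^\theta)$ and $T_i^+(\tilde y^\theta)$ into a row $X_i$ with $\gamma\chi_i+\rho X_i\cdot\tilde y^\theta=F^\theta(\tilde y^\theta)_i$. Return $X$.

## 5 Complexity and approximation analysis

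**Theorem 3.** *For $K=2$, every $\gamma\in(0,1)$, and every target, Algorithm 1 returns $X\in\mathcal X$ with*
$$L_g(X)\le L_g^*+\eta(\gamma)+\xi,\qquad \eta(\gamma)=\frac{\rho}{4(1+2r)} .$$
*It uses $O\!\big(\frac{m\log n}{\gamma\xi}\log\frac{2}{\gamma\xi}\big)$ arithmetic operations.*

The proof is in Appendix C. We have $\eta(0.15)\approx0.0747$, and $\eta(\gamma)$ increases to $1/12$ as $\gamma\to0$.

**Theorem 4.** *Let $K=2$ and fix $\xi>0$. The following hold even if $P$ is a row-normalized adjacency matrix.*

*(a) For every rational $\gamma\in(0,1/3]$, there are constants $\phi,\epsilon,c$ such that, in the restricted problem with $\delta=0$, it is NP-hard to distinguish*
$$L_g^*\le c\qquad\text{from}\qquad L_g^*\ge c+\eta(\gamma)-\xi .$$

*(b) In the unrestricted problem with $\phi=\frac12$ and $1/\gamma=O(n)$, it is NP-hard to distinguish $L_g^*\le\frac1{36}+\xi$ from $L_g^*\ge\frac19-\xi$. It is also NP-hard to distinguish $L_g^*\le\xi$ from $L_g^*\ge\frac1{16}-\xi$.*

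The proof is in Appendix D. The loss of a rational matrix can be evaluated in polynomial time, so part (a) shows that the constant in Theorem 3 is optimal unless P = NP. Since $\frac19-\frac1{36}=\frac1{12}$, part (b) shows that the uniform bound $1/12$ is optimal even without modification bounds. It also excludes every constant multiplicative approximation.

The gradient method does not reach this threshold.

**Proposition 5.** *For every $\gamma\le0.15$ there is an unrestricted two-group instance with $L_g^*=0$ on which AdaptGD, started at $P$ with any positive step size, stops at a strict local minimum of loss greater than $1/8$. As $\gamma\to0$, this loss can be made to approach $1/4$.*

**Corollary 6.** *For every $K\ge2$, a matrix with $L_g(X)\le L_g^*+(K-1)/K^2$ can be found in polynomial time. When $\gamma$ is part of the input, achieving any constant additive error below $(K-1)/(6K^2)$ is NP-hard.*

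These statements are proved in Appendices E and F.

## 6 Conclusion

The two losses of [1] behave very differently. Gradient descent minimizes the fairness loss globally at a linear rate, although that rate depends on the instance through a Hoffman constant. The two-group adapted loss has a sharp approximation threshold, attained by a simple fixed-point iteration.

We have not determined the exact threshold for $K\ge3$, for $\gamma>1/3$, or for the unrestricted problem at a fixed $\gamma$. Our guarantees are worst-case, and we have not evaluated Algorithm 1 experimentally.

## 7 Ethical considerations

The guarantees concern closeness to a supplied target and do not establish that the target is fair. The same methods could reduce a group's visibility, so targets should be open to outside review.

## A Proof of Theorem 1

**Smoothness.** We derive the constant afresh, since the estimate $\|(I-\rho P^{\mathsf T})^{-1}\|_2\le1/\gamma$ used in [1] can fail for non-normal $P$.

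Let $D$ be a direction supported on $E$ with $\|D\|=1$. Each row of $D$ has $\ell_1$-norm at most $\sqrt{d_{\max}}$. The derivatives of $p$ along $D$ are
$$p'^{\mathsf T}=\rho\,p^{\mathsf T}D(I-\rho X)^{-1},\qquad p''^{\mathsf T}=2\rho\,p'^{\mathsf T}D(I-\rho X)^{-1}.$$
Hence $\|p'\|_1^2\le\rho^2d_{\max}/\gamma^2$ and $\|p''\|_1\le2\rho^2d_{\max}/\gamma^2$. Since $L''=\frac2K\big(\|q'\|^2+\langle q-\boldsymbol\phi,q''\rangle\big)$, we get $|L''|\le6\rho^2d_{\max}/(K\gamma^2)$.

**Quadratic growth.** Following [6], put $f_{ij}=p_i(X)X_{ij}$ and $f_i=\sum_jf_{ij}$. Then $f$ lies in the polytope
$$\mathcal F=\Big\{f\in\mathbb R_{\ge0}^E:\ f_i=\gamma v_i+\rho\sum_hf_{hi},\quad \underline P_{ij}f_i\le f_{ij}\le\overline P_{ij}f_i\Big\}.$$
Conversely, each $f\in\mathcal F$ defines a feasible matrix $X_{ij}=f_{ij}/f_i$ whose PageRank vector is $(f_i)_i$. This inverse map is Lipschitz because $f_i\ge\gamma v_i>0$.

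The vector $q$ is linear in $f$. Let $q^*$ be the projection of $\boldsymbol\phi$ onto the convex set $q(\mathcal F)$. Then $\|q-q^*\|^2\le K(L-L^*)$.

Hoffman's bound [10] states that the distance to the solution set of a fixed, feasible linear system is at most a constant times the residual. Apply it to the system $f\in\mathcal F$, $q(f)=q^*$, and map back to matrices. We obtain a constant $H$ such that, for every $X\in\mathcal X$, some minimizer $Z$ satisfies
$$\|X-Z\|^2\le H\Delta,\qquad\text{where }\Delta=L(X)-L^* .\tag{3}$$

**Gradient domination.** The resolvent identity gives
$$q_k(Z)-q_k(X)=\frac\rho\gamma\sum_ip_i(Z)\,(Z_i-X_i)\cdot y_k(X).\tag{4}$$
In particular, the gradient of $q_k$ with respect to row $i$ is $\frac\rho\gamma p_i(X)y_k(X)$. Since $L$ is convex in $q$,
$$\Delta\le\sum_i\frac{p_i(Z)}{p_i(X)}\,\langle\nabla_iL(X),X_i-Z_i\rangle .\tag{5}$$
The ratios lie in $[0,R]$, where $R=1/(\gamma\min_iv_i)$.

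**One step.** Let $X^+$ be the iterate after $X$. Put $g_i=\langle\nabla_iL(X),X_i-X_i^+\rangle$ and $g=\sum_ig_i$. The projection acts row by row, so every $W_i\in\mathcal X_i$ satisfies
$$\alpha\langle\nabla_iL(X),X_i^+-W_i\rangle\le\langle X_i-X_i^+,X_i-W_i\rangle-\|X_i-X_i^+\|^2 .$$
Taking $W_i=X_i$ gives $\alpha g_i\ge\|X_i-X_i^+\|^2$. Taking $W_i=Z_i$ and using (5) and (3) gives
$$\Delta\le Rg+\frac R\alpha\|X-X^+\|\,\|X-Z\|\le Rg+R\sqrt{\frac{gH\Delta}{\alpha}}\le Rg+\frac{R^2Hg}{2\alpha}+\frac\Delta2 .$$
Thus $g\ge\Delta/(2R+R^2H/\alpha)$. Smoothness gives $L(X^+)\le L(X)-(1-\alpha C/2)g$. The claimed rate therefore holds with
$$\lambda=1-\frac{1-\alpha C/2}{2R+R^2H/\alpha}.$$

Finally, $\|X-X^+\|^2\le\alpha g\le\alpha\Delta/(1-\alpha C/2)$. The step lengths are thus $O(\lambda^{t/2})$. The iterates converge at that rate, and their limit has loss $L^*$. ∎

## B Proof of Proposition 2

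The maps $T^\pm$ are monotone, are $\rho$-Lipschitz in the maximum norm, and preserve $[0,1]^n$. The thresholds are nondecreasing and $2$-Lipschitz in $\theta$. Hence $F^\theta(y)$ is monotone in $(\theta,y)$, and
$$\|F^\theta(y)-F^{\theta'}(y')\|_\infty\le\max\{2|\theta-\theta'|,\ \rho\|y-y'\|_\infty\}.$$
This proves the contraction property and both claims about the dependence on $\theta$.

We have $T_i^-(y^\theta)\le y_i^\theta\le T_i^+(y^\theta)$, and $\mathcal X_i$ is convex. So some $X_i\in\mathcal X_i$ satisfies $y_i^\theta=\gamma\chi_i+\rho X_i\cdot y^\theta$. These rows form a feasible matrix with score vector $y^\theta$.

To prove (2), let $Z\in\mathcal X$ have score vector $z$, and drop the index $\theta$. Consider the box
$$\mathcal B=\{y:\ sz\le y\le\mathbf 1-t(\mathbf 1-z)\}.$$
It contains $\tau$:

- If $i$ is red, then $\gamma\le z_i\le1$, so $sz_i\le s\le1-\rho t\le1-t(1-z_i)$.
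- If $i$ is blue, then $0\le z_i\le\rho$, so $sz_i\le\rho s\le1-t\le1-t(1-z_i)$.

For $y\in\mathcal B$, the equation $z=\gamma\chi+\rho Zz$ gives
$$T^+(y)\ge\gamma\chi+\rho Zy\ge\gamma\chi+s\rho Zz\ge sz,$$
$$T^-(y)\le\gamma\chi+\rho Zy\le(1-t)(\gamma\chi+\rho\mathbf 1)+tz\le\mathbf 1-t(\mathbf 1-z).$$
Since $\min\{\tau,T^+(y)\}\le F(y)\le\max\{\tau,T^-(y)\}$, the map $F$ sends $\mathcal B$ into itself. The box is closed and nonempty, so it contains the fixed point. ∎

## C Proof of Theorem 3

### C.1 A planar inequality

**Lemma 7.** *Let $u,d\in\mathbb R^2_{\ge0}$ satisfy $u_1+u_2+d_1+d_2=1$. Then*
$$\min_{(s,t)\in Q}\|u+d-(su_1,tu_2)\|^2\le\|d\|^2+2\eta(\gamma).$$

*Proof.* Let $D$ be the distance from $u+d$ to the convex set $\{(su_1,tu_2):(s,t)\in Q\}$. We may assume $D>0$. Let $\nu$ be the unit vector from the nearest point towards $u+d$. Since $s,t\le1$ on $Q$, we have $\nu\ge0$.

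The nearest point maximizes the inner product with $\nu$ over the set. Putting $U=\nu_1u_1$ and $W=\nu_2u_2$ and checking the vertices of $Q$, we get
$$D=\nu\cdot d+\mu,\qquad \mu=\min\Big\{U,\ W,\ \frac{\rho}{1+\rho}(U+W)\Big\}.$$
In particular, $U+W\ge(1+1/\rho)\mu$. From $(U-\mu)(W-\mu)\ge0$ we then obtain $UW\ge\mu^2/\rho$. By Cauchy–Schwarz,
$$(\nu_1+\nu_2)(u_1+u_2)\ge\big(\sqrt U+\sqrt W\big)^2\ge(1+\Gamma)\mu,\qquad \Gamma=\frac1\rho+\frac2r=\frac1{4\eta(\gamma)} .$$

Set $\kappa=(\nu_1+\nu_2)/(1+\Gamma)$. Then $\mu\le\kappa(1-d_1-d_2)$, so
$$D\le\kappa+(\nu-\kappa\mathbf 1)\cdot d .$$
Moreover, $\|\nu-\kappa\mathbf 1\|^2=1-2\kappa^2(1+\Gamma)+2\kappa^2=1-2\kappa^2\Gamma$. A second application of Cauchy–Schwarz gives
$$D^2\le\big(2\kappa^2\Gamma+\|\nu-\kappa\mathbf 1\|^2\big)\Big(\frac1{2\Gamma}+\|d\|^2\Big)=2\eta(\gamma)+\|d\|^2 .\qquad∎$$

### C.2 The best threshold

Let $\Lambda$ be the smallest loss of $y^\theta$ over $\theta\in[0,1]$, and let $z$ be an optimal score vector. We show that $\Lambda\le L_g^*+\eta(\gamma)$.

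By (1), twice the loss of a vector is the sum of the squared deviations of its two group averages from $\phi$. By (2), $y^0\le z\le y^1$. If both averages of $y^0$ are at least $\phi$, then $y^0$ is optimal. If both averages of $y^1$ are at most $\phi$, then $y^1$ is optimal.

Otherwise, continuity gives a $\theta$ at which $\phi$ lies between the two averages. We can therefore name them $a_-(\theta)$ and $a_+(\theta)$, each belonging to a fixed group, so that
$$\{\theta:\ a_-(\theta)\le\phi\le a_+(\theta)\}$$
is nonempty. By monotonicity and continuity, this set is an interval $[\theta_1,\theta_2]$. We claim that every $\theta\in[0,1]$ satisfies
$$2\Lambda\le\big(\phi-a_-(\theta)\big)_+^2+\big(a_+(\theta)-\phi\big)_+^2 .\tag{6}$$
On the interval, the right side is twice the loss of $y^\theta$. If $\theta<\theta_1$, then $a_+(\theta_1)=\phi$ and $0\le\phi-a_-(\theta_1)\le\phi-a_-(\theta)$, so $y^{\theta_1}$ establishes (6). The case $\theta>\theta_2$ is symmetric.

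Let $z_-$ and $z_+$ be the corresponding group averages of $z$. Set
$$u=\big(\min\{\phi,z_-\},\ \min\{1-\phi,1-z_+\}\big),\qquad d=(\phi,1-\phi)-u .$$
Then $d\ge0$ and $\|d\|^2\le2L_g^*$. By (2), $a_-(\theta)\ge s_\theta u_1$ and $1-a_+(\theta)\ge t_\theta u_2$. Hence (6) gives
$$2\Lambda\le\|u+d-(s_\theta u_1,t_\theta u_2)\|^2\qquad\text{for all }\theta .$$
Every point of $Q$ is entrywise at most some $(s_\theta,t_\theta)$, so this inequality holds with any $(s,t)\in Q$ in place of $(s_\theta,t_\theta)$. Lemma 7 now gives $\Lambda\le L_g^*+\eta(\gamma)$.

### C.3 Accuracy and running time

Three errors arise, each at most $\xi/8$ in the maximum norm.

1. Rounding the best $\theta$ to the grid changes $y^\theta$ by at most $\xi/8$.
2. Contraction gives $\|\tilde y^\theta-y^\theta\|_\infty\le\rho^J$.
3. The score vector of the output differs from $\tilde y^\theta$ by $(I-\rho X)^{-1}\big(F^\theta(\tilde y^\theta)-\tilde y^\theta\big)$, whose norm is at most $\rho^J/\gamma$.

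The loss is $2$-Lipschitz, so $L_g(X)\le\Lambda+\xi$.

To evaluate $T_i^\pm$, start from the lower bounds and assign the remaining mass greedily in sorted order of $y$. One application of $F^\theta$ thus costs $O(m\log n)$, and there are $O(J/\xi)$ applications. For rational input, each application multiplies a common denominator by a fixed integer. Bit lengths are therefore polynomial in the input size and $J$. ∎

## D Proof of Theorem 4

Throughout, $\zeta>0$ is a rational constant, sufficiently small compared with $\xi$. Constants in $O(\zeta)$ are absolute.

### D.1 The restricted problem

**The source problem.** Chan [15] proved the following for every $k\ge3$ and $\zeta'>0$. Given Boolean constraints of arity $k$, it is NP-hard to distinguish instances where some assignment satisfies a $1-\zeta'$ fraction from instances where none satisfies more than a $2k2^{-k}+\zeta'$ fraction.

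We round weights to multiplicities and pad with fresh variables, so that every constraint reads $k$ distinct variables. We also delete constraints that accept nothing; if they form a majority, the answer is evident. For small $\zeta'$, this leaves value at least $1-\zeta$ in the yes case and at most $6k2^{-k}$ in the no case.

Fix $k\ge1/\zeta$ with $6ke^{-\zeta^2k/2}\le\zeta$. Variables take values $\pm1$. For a constraint $\psi$ and a vector $x$ with entries in $[-1,1]$, define
$$\operatorname{cor}_\psi(x)=\max_{\sigma\text{ accepted by }\psi}\ \frac1k\sum_{u\in\psi}\sigma_ux_u .$$

**Lemma 8.** *In the no case, $\mathbb E_\psi\operatorname{cor}_\psi(x)\le2\zeta$ for every such $x$.*

*Proof.* By convexity, we may assume that all entries of $x$ are $\pm1$. Flip each entry independently with probability $(1-\zeta)/2$. If $\operatorname{cor}_\psi(x)\ge\zeta$, the resulting assignment satisfies $\psi$ with probability at least
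$$2^{-k}(1+\zeta)^{k(1+\zeta)/2}(1-\zeta)^{k(1-\zeta)/2}\ge2^{-k}e^{\zeta^2k/2}.$$
The fraction of such constraints is therefore at most $6ke^{-\zeta^2k/2}\le\zeta$. Since $\operatorname{cor}_\psi\le1$, the claim follows. ∎

**Parameters.** Put
$$\beta_2=\frac{1+r}{2(1+2r)},\qquad \beta_1=\frac{\beta_2}r,\qquad \phi^\circ=\frac{2+2r-r^2}{2(1+2r)} .$$
Since $\gamma\le1/3$, we have $r>0.8$, and hence $\frac13\le\beta_2\le\beta_1<\frac49\le\rho^2$. For $j=1,2$, let $k_j=\lceil\rho^2k/\beta_j\rceil$. Then
$$k\le k_j\le3k,\qquad |\rho^2k/k_j-\beta_j|\le\zeta .$$
Choose a rational $\phi$ within $\zeta$ of $\phi^\circ$. Set $N=\lceil3k/\zeta\rceil$, $\delta=0$, and $\epsilon=1/N$.

**The graph.** There are four kinds of vertices.

- There are $N$ red and $N$ blue *terminals*, each with only a self-loop. Their scores are $1$ and $0$, respectively.
- Each variable $u$ has two red *literal vertices* $(u,\pm1)$, each pointing to all terminals.
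- Each constraint $\psi$ and accepted assignment $\sigma$ have $N$ *averaging vertices* of each color. A blue one points to the literals $(u,\sigma_u)$, $u\in\psi$, and to $k_2-k$ blue terminals. A red one points to the literals $(u,-\sigma_u)$, $u\in\psi$, and to $k_1-k$ red terminals.
- Each constraint has $M$ *sources* of each color. A source points to all averaging vertices of its constraint and color.

A polynomially large $M$ ensures that sources form at least a $1-\zeta$ fraction of each group. Let $P$ be the row-normalized adjacency matrix.

Sources and literal vertices have out-degree at least $N$. Each can therefore put all its weight uniformly on any $N$ out-neighbors. In contrast, every feasible row of an averaging vertex is within $\ell_1$-distance $3k\epsilon\le\zeta$ of uniform.

Consequently, up to an error of $2\zeta$, the score of a blue source of $\psi$ is a convex combination, over accepted $\sigma$, of the numbers
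$$\frac{\beta_2}k\sum_{u\in\psi}y_{(u,\sigma_u)} .\tag{7}$$
Likewise, one minus the score of a red source is, up to $2\zeta$, a convex combination of the numbers
$$\frac{\beta_1}k\sum_{u\in\psi}\big(1-y_{(u,-\sigma_u)}\big).\tag{8}$$
Each source is free to select a single $\sigma$.

**Yes case.** Let $x$ satisfy a $1-\zeta$ fraction of the constraints. Send $(u,x_u)$ to the red terminals and $(u,-x_u)$ to the blue terminals. Their scores become $1$ and $\gamma$. Let the sources of each satisfied constraint select the restriction of $x$. Then $B=\beta_2+O(\zeta)$ and $A=\rho\beta_1+O(\zeta)$. By (1),
$$L_g^*\le\frac{(1+r-r^2)^2+r^2}{8(1+2r)^2}+O(\zeta).\tag{9}$$

**No case.** Take any feasible matrix, and write $y_{(u,\pm1)}=m_u\pm x_u/2$, where $|x_u|\le1$. Let $m_\psi$ be the average of $m_u$ over $u\in\psi$. The numbers (7) and (8) are at most
$$\beta_2\big(m_\psi+\tfrac12\operatorname{cor}_\psi(x)\big)\qquad\text{and}\qquad\beta_1\big(1-m_\psi+\tfrac12\operatorname{cor}_\psi(x)\big),$$
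respectively. Averaging and applying Lemma 8 gives $B/\beta_2+A/\beta_1\le1+O(\zeta)$. Equivalently, $B+rA\le\beta_2+O(\zeta)$. Hence
$$(\phi-B)+r(1-\phi-A)\ge\frac{(1+r)(1+r^2)}{2(1+2r)}-O(\zeta).$$
By Cauchy–Schwarz and (1),
$$L_g^*\ge\frac{(1+r)^2(1+r^2)}{8(1+2r)^2}-O(\zeta).\tag{10}$$

The main terms of (10) and (9) differ by
$$\frac{2r^2+4r^3}{8(1+2r)^2}=\frac{r^2}{4(1+2r)}=\eta(\gamma).$$
This proves part (a). ∎

### D.2 The unrestricted problem

We adapt the reduction for two disjoint paths [16]. We need a stronger conclusion than the usual one, because a PageRank walk may remain in a cycle instead of reaching its intended endpoint.

**The graph.** Take a 3-CNF formula with literal occurrences $1,\dots,S$. Create vertices $e_j,f_j$ for $1\le j\le S+1$, with self-loops at $e_1$ and $f_{S+1}$. For $j\le S$ and $\sigma\in\{0,1\}$, add vertices $w_j^\sigma,x_j^\sigma,z_j^\sigma$ and the edges
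$$e_{j+1}\to x_j^\sigma\to z_j^\sigma\to e_j,\qquad f_j\to z_j^{1-\sigma}\to w_j^\sigma\to f_{j+1},\qquad w_j^\sigma\to x_j^\sigma .$$
Call the last edge the *bridge* $(j,\sigma)$.

Next add a sequence of new junction vertices, starting at a vertex $o$. The last junction points to $e_{S+1}$. Each variable and each clause is assigned its own pair of consecutive junctions, which are joined by directed *tracks*.

- A variable has one track for each truth value. It passes in order through the bridges $(j,0)$ of the occurrences that this value makes false. If there are none, the track is a single edge.
- A clause has one track for each of its occurrences $j$, passing through the bridge $(j,1)$.

Each bridge lies on exactly one track. Call this graph $G_0$, and let $h$ be its number of vertices.

**Lemma 9.** *If the formula is satisfiable, then $G_0$ has vertex-disjoint paths from $o$ to $e_1$ and from $f_1$ to $f_{S+1}$. Conversely, if a simple path from $o$ to $e_1$ is vertex-disjoint from some $h$-step walk starting at $f_1$, then the formula is satisfiable.*

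*Proof.* Given a satisfying assignment, set $\sigma_j=0$ for true occurrences and $\sigma_j=1$ for false ones. Route a path from $e_{S+1}$ to $e_1$ through the vertices $x_j^{\sigma_j},z_j^{\sigma_j}$. Route the second path through $z_j^{1-\sigma_j},w_j^{\sigma_j}$. The bridges $(j,1-\sigma_j)$ remain free. They let the first path reach $e_{S+1}$ from $o$, using the tracks of the assignment and of one true literal per clause.

For the converse, suppose that the path contains $e_j$ and the walk is at $f_j$ after $3(j-1)$ steps. This holds for $j=1$. The path enters $e_j$ from some $z_j^\sigma$, and disjointness forces the following.

1. The walk moves to $z_j^{1-\sigma}$ and then, avoiding $e_j$, to $w_j^\sigma$.
2. The path enters $z_j^\sigma$ from $x_j^\sigma$, since $f_j$ is on the walk.
3. The path enters $x_j^\sigma$ from $e_{j+1}$, since $w_j^\sigma$ is on the walk.
4. The walk, avoiding $x_j^\sigma$, moves to $f_{j+1}$.

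Since $h\ge3S$, this applies to every $j\le S$ by induction.

The part of the path before $e_{S+1}$ therefore avoids all $e$-, $f$-, and $z$-vertices. It also avoids both endpoints of one bridge for each $j$. So it follows tracks and uses at most one bridge per occurrence. Its variable tracks define an assignment. In each clause it uses some bridge $(j,1)$, and hence does not use $(j,0)$. That occurrence is true. ∎

**Scores.** Color $e_1$ red and the rest of $G_0$ blue. Set $\gamma=\zeta/h$, so that $\rho^h\ge1-\zeta$. If the formula is satisfiable, routing along the two paths gives $y_{f_1}=0$ and $y_o\ge1-\zeta$.

If it is unsatisfiable, we claim that every feasible matrix has $y_{f_1}\ge\rho^hy_o$. Suppose otherwise, so that $y_o>0$. Each blue vertex $i$ has an out-neighbor of score at least $y_i/\rho$, and an out-neighbor of score at most $y_i/\rho$.

Following neighbors of the first kind from $o$ gives a path of strictly increasing scores, which must end at $e_1$. Following neighbors of the second kind from $f_1$ for $h$ steps gives a walk whose scores are all below $y_o$; in particular, it never reaches $e_1$. The path and the walk are disjoint, contradicting Lemma 9.

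**The gap.** Fix $\omega\in\{\frac13,\frac12\}$, and let $D=O(1/\gamma)$ be the least integer with $\rho^D\le\omega$. Then $|\rho^D-\omega|\le\zeta$. Add $M$ red sources that reach $f_1$ in exactly $D$ steps along a shared new red path. Similarly, add $M$ blue sources that reach $o$ along a new blue path. For a polynomially large $M$,
$$A=\omega(1-y_{f_1})+O(\zeta),\qquad B=\omega\,y_o+O(\zeta).$$

Take $\phi=\frac12$. A satisfiable formula gives $L_g^*\le(\frac12-\omega)^2+O(\zeta)$. An unsatisfiable formula forces $A+B\le\omega+O(\zeta)$, so $L_g^*\ge(1-\omega)^2/4-O(\zeta)$. The two values of $\omega$ give the two claims of part (b). ∎

## E Proof of Proposition 5

Let $\phi=\frac12$. Take a red terminal $t_1$ and a blue terminal $t_2$, each with only a self-loop. Add $M$ red sources pointing to the start of a red path $c_1\to c_2\to c_3$. Add blue vertices $g,d_1,d_2$ and the edges
$$c_3\to g,\qquad c_3\to d_1\to d_2\to t_1,\qquad g\to t_1,\qquad g\to t_2 .$$
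Add a mirror copy of all nonterminal vertices, exchanging the colors and the two terminals.

A feasible matrix is determined by four numbers in $[0,1]$: the weights of $c_3\to g$, of $g\to t_2$, and of their mirror images. When all four are equal, symmetry gives $A=B$. As $M\to\infty$:

- if all four weights are $0$, then $A\to\rho^4(1-\rho^2)<0.145$;
- if all four weights are $1$, then $A\to\rho^4>0.52$.

For large $M$, continuity gives $L_g^*=0$. The loss at the origin tends to $\big(\frac12-\rho^4(1-\rho^2)\big)^2>\frac18$, and this expression tends to $\frac14$ as $\gamma\to0$.

Let $p^{(1)}$ and $p^{(2)}$ be the PageRank vectors for red and blue restarts. By (4), at the origin,
$$\frac{\partial L_g}{\partial X_{ij}}=\frac\rho\gamma\Big(\frac12-A\Big)\big(p_i^{(1)}-p_i^{(2)}\big)\,y_j .$$
At $c_3$ we have $p^{(1)}_{c_3}>0=p^{(2)}_{c_3}$ and $y_g=\rho>\rho^2=y_{d_1}$. At $g$ we have $p^{(2)}_g>0=p^{(1)}_g$ and $y_{t_2}<y_{t_1}$. Together with symmetry, this shows that the derivative in each of the four parameters is positive.

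These derivatives remain bounded below by a positive constant on some box $[0,x_0]^4$. The origin is therefore a strict local minimum. Choose $P$ in the interior of this box. A projected gradient step replaces each parameter $x$ by $\max\{0,\,x-\frac\alpha2\,\partial L_g/\partial x\}$. The iterates stay in the box and reach the origin after finitely many steps. ∎

## F Proof of Corollary 6

**Upper bound.** Let $\bar v=\frac1K\sum_\ell v_\ell$, which is positive. Put $q^\ell=q(X;v_\ell)$ and $\bar q=\frac1K\sum_\ell q^\ell=q(X;\bar v)$. Then
$$L_g(X)=L(X;\bar v)+\frac1K\Big(\frac1K\sum_\ell\|q^\ell\|^2-\|\bar q\|^2\Big).$$
The bracket lies in $[0,1-1/K]$. Any minimizer of $L(\cdot\,;\bar v)$ thus has additive error at most $(K-1)/K^2$ for $L_g$.

Such a minimizer is obtained from a convex quadratic program over the polytope $\mathcal F$ of Appendix A. Rational convex quadratic programs can be solved exactly in polynomial time [17]. By Theorem 1, FairGD with restart vector $\bar v$ also converges to such a minimizer.

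**Lower bound.** Take $\lfloor K/2\rfloor$ disjoint copies of the instance of Appendix D.2 with $\omega=\frac13$, each with its own two groups. If $K$ is odd, let the last group be one isolated vertex with a self-loop. Use the uniform target.

A restart that splits its mass as $(a,1-a)$ within its copy satisfies
$$\|q^\ell-\boldsymbol\phi\|^2=2\big(a-\tfrac12\big)^2+\tfrac12-\tfrac1K .$$
The total loss is therefore a known constant plus $4/K^2$ times the sum of the two-group losses. The copies are optimized independently, so the gap of $1/12$ becomes
$$\frac{\lfloor K/2\rfloor}{3K^2}\ge\frac{K-1}{6K^2},$$
up to an arbitrarily small constant. ∎
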